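# On Comparison Inequalities for Sums along Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

*AMS Subject classification:* 60J10, 60E15, 60J55.

*Keywords:* Markov chains, reversibility, tail comparison, maximal inequality, contraction principle.

**Abstract.** Let $S_n$ be the sum of $n$ consecutive values of a function $h$ along a stationary reversible Markov chain. In an example of Häggström and Rosenthal, $S_n$ has finite variance for even $n$ and infinite variance for odd $n$. We ask how much a longer sum can conceal about a shorter one. For $h$ with values in a separable Banach space, and with no moment or mixing assumption, we prove that $\mathbf P(|S_k|>24t)\le48\,\mathbf P(|S_n|>t)$ for all $k\le n$, unless $k$ is odd and $n$ is even. A maximal version holds for trapezoidal sums. For real $h$, we prove a contraction principle for weighted sums of adjacent pairs, in $L^r$, with one constant for all $1\le r\le\infty$. Its analogue for tail probabilities of size $p$ holds with an extra factor $\log\log(1/p)$, whose order is optimal.

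## 1 Introduction

In their study of variance formulae for Markov chain CLTs, Häggström and Rosenthal [5, Example 14 and Remark 15] exhibit a reversible chain which oscillates between $x$ and $-x$ for long periods. A sum of an odd number of terms has infinite variance, while a sum of an even number has finite variance. Thus one extra observation can remove a heavy tail.

Why two? Could a reversible chain cancel its large values in blocks of three, or of a thousand? More generally, if the sum over a run is small with high probability, how large can the sums over parts of the run be? We show that the tail of a long sum controls the tails of all shorter sums, up to universal constants, with parity as the only exception.

For i.i.d. sequences, such comparisons are due to Montgomery-Smith [10] and, independently, Latała (see [6]). In any Banach space,

$$\mathbf P(|S_k|>10t)\le3\,\mathbf P(|S_n|>t),\qquad k\le n,$$

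and [10] also gives maximal and weighted versions. For reversible chains, the results known to us concern moments. Zhao, Woodroofe and Volný [12] showed, for square-integrable $h$, that sublinear growth of the variance forces exact alternation. Brown, Rosenthal and Zhou [1], in solving the open problems of [5], showed that a $\sqrt n$-CLT for an ergodic reversible chain forces the even sums to have finite variance. Longla, Peligrad and Peligrad [8, Proposition 4] proved, for real $h$ and $r>1$, that

$$\Big\|\max_{k\le n}|S_k|\Big\|_r\le\Big\|\max_{k\le n}|h(X_k)|\Big\|_r+\Big(\frac{4r}{r-1}+3\Big)\max_{k\le n}\|S_k\|_r. \tag{1}$$

Their tail bound [8, Proposition 6] also has moments on its right side. One consequence of our results is that, for odd $n$, the right side of (1) may be replaced by $K\|S_n\|_r$, with a universal $K$, even at $r=1$.

Section 3 compares runs of different lengths. Section 4 treats weighted sums and the maximum of the partial sums, where an iterated logarithm appears that has no counterpart in the i.i.d. case. Section 5 lists some questions, and Sections 6 and 7 prove the two theorems.

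## 2 Notation and Background

Let $\{X_k\}_{k\in\mathbf Z}$ be a stationary Markov chain on a measurable space $\mathcal X$, whose kernel $P$ is reversible with respect to the probability measure $\pi$. Given $X_k$, the sequences $X_{k+1},X_{k+2},\ldots$ and $X_{k-1},X_{k-2},\ldots$ are thus independent and identically distributed. We write $\mathbf P_x$ and $\mathbf E_x$ for the chain started at $x$.

Let $h$ be a measurable function from $\mathcal X$ to a separable Banach space with norm $|\cdot|$. Define $S_k$ for all $k\in\mathbf Z$ by $S_0=0$ and $S_k-S_{k-1}=h(X_k)$. Put

$$\xi(x,y)=\tfrac12\big(h(x)+h(y)\big),\qquad \xi_i=\xi(X_{i-1},X_i),$$

and define the *trapezoidal sums*

$$T_k=\sum_{i=1}^k\xi_i=S_k+\tfrac12\big(h(X_0)-h(X_k)\big).$$

Pairing neighbours is a familiar device for reversible chains; see [4] and [5, Section 6].

We write $\|\cdot\|_r$ for the $L^r$ norm of a real random variable. The letter $K$ denotes a universal constant, whose value may change from line to line.

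**Remark 1.** We do not assume irreducibility, aperiodicity, or integrability of $h$. In particular, $h$ need not be centred.

## 3 Relationships Between Run Lengths

Our first result extends the comparison inequality of [10] to reversible chains.

**Theorem 2.** *Let the chain be stationary and reversible, and let $h$ take values in a separable Banach space. Let $n\ge1$ and $t>0$.*

*(a) We have*

$$\mathbf P\Big(\max_{k\le n}|T_k|>8t\Big)\le32\,\mathbf P(|S_n|>t).$$

*(b) If $1\le k\le n$, and either $k$ is even or $n$ is odd, then*

$$\mathbf P(|S_k|>24t)\le48\,\mathbf P(|S_n|>t).$$

The proof is given in Section 6. The example from [5] shows that the parity condition in (b) is needed. Reversibility is needed too:

**Example 3.** Fix $d\ge3$. Let $X_k=(Y,\theta+k\bmod d)$, where $\theta$ is uniform on $\mathbf Z/d\mathbf Z$ and $Y$ is an independent real random variable. Let $h(y,j)=y(\mathbf 1_{j=0}-\mathbf 1_{j=1})$. If $Y$ has infinite variance, then $S_n$ has finite variance exactly when $d$ divides $n$. The kernel is a product of two reversible kernels, namely two reflections.

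Ergodicity does not help. Take $Y=1$, and resample the second coordinate with probability $\epsilon$ at each step. Then $\mathbf P(S_d\ne0)\le d\epsilon$, while $\mathbf P(|S_2|\ge1)\to2/d$ as $\epsilon\to0$. ■

We can now answer the first question of the introduction.

**Corollary 4.** *For a stationary reversible chain and any $0<r<\infty$, the set $\{n\ge1:\mathbf E|S_n|^r<\infty\}$ is either empty, or the set of even positive integers, or the set of all positive integers.*

**Proof.** By Theorem 2(b), the set contains $1$ if it contains an odd number, and contains $2$ if it contains an even number. By stationarity, it is closed under addition. ■

**Remark 5.** Theorem 2(a) also covers data-dependent choices of burn-in and stopping time. For arbitrary random times $0\le\sigma\le\tau\le n$, it gives $\mathbf P(|T_\tau-T_\sigma|>16t)\le32\,\mathbf P(|S_n|>t)$.

## 4 What Does the Total Imply about Weighted Sums?

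Theorem 2 concerns blocks of consecutive terms. It leaves open the possibility of cancellation between parts of the run that are interleaved in a complicated way. To test for this, fix deterministic numbers $\alpha_1,\ldots,\alpha_n\in[-1,1]$, and put

$$W^*=\max_{k\le n}\Big|\sum_{i=1}^k\alpha_i\xi_i\Big|.$$

**Theorem 6.** *There is a universal constant $K$ such that the following hold for every stationary reversible chain, every real-valued $h$, every $n\ge1$, and all such weights.*

*(a) For $1\le r\le\infty$, we have $\|W^*\|_r\le K\|S_n\|_r$.*

*(b) For $t>0$ and every integer $m\ge1$,*

$$\mathbf P(W^*>Kmt)\le K\,\mathbf P(|S_n|>t)^{1-2^{-m}}.$$

*(c) If $\mathbf P(|S_n|>t)\le p$, where $0<p\le e^{-e}$, then*

$$\mathbf P\big(W^*>Kt\log\log(1/p)\big)\le Kp.$$

The proof is given in Section 7. In the sense of part (a), all the cancellation in $S_n$ which depends on the weights being equal takes place between neighbours.

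Let $M_n$ be the maximum of $|S_k|$ over all $k\le n$ when $n$ is odd, and over even $k\le n$ when $n$ is even.

**Corollary 7.** *For a stationary reversible chain and real-valued $h$, all three parts of Theorem 6 hold with $M_n$ in place of $W^*$. Furthermore,*

$$\Big\|\Big(\sum_{i=1}^n\xi_i^2\Big)^{1/2}\Big\|_r\le K\|S_n\|_r,\qquad1\le r\le\infty.$$

**Proof.** For even $k$ we have $S_k=2(\xi_2+\xi_4+\cdots+\xi_k)$. For odd $k$ we have $S_k=S_1+2(\xi_3+\xi_5+\cdots+\xi_k)$. Apply Theorem 6 to these two choices of weights, and, when $n$ is odd, apply Theorem 2(b) to $S_1$. For the last claim, average part (a) over independent random signs $\alpha_i$, and use the inequalities of Khintchine and Minkowski. ■

In view of Theorem 2, one might expect that $\mathbf P(M_n>Kt)\le K\,\mathbf P(|S_n|>t)$, as for i.i.d. sequences. This is false, and parts (b) and (c) have the correct form.

**Example 8.** Fix $N\ge3$ and $0<\epsilon<1$. On $\{0,\ldots,N\}$, consider the birth and death chain with

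$$P(0,1)=1-P(0,0)=\epsilon/n,\qquad P(N,N-1)=1,$$

and $P(x,x+1)=1-P(x,x-1)=\epsilon$ for $0<x<N$. It is irreducible, aperiodic and reversible, and $\pi\{0\}\to1$ as $n\to\infty$. Let

$$a_x=\frac1{N+1-x},\qquad h(x)=2(-1)^x\sum_{y=1}^xa_y.$$

A step between $x-1$ and $x$ then has $\xi=(-1)^xa_x$, and a step from $0$ to $0$ has $\xi=0$.

Suppose that $X_0=X_n=0$. Let $\ell$ be the greatest height reached, and let $c_x\ge1$ be the number of steps from $x-1$ to $x$, for $1\le x\le\ell$. Then $S_n=2\sum_{x\le\ell}c_x(-1)^xa_x$. Since $a_x$ is increasing, $|\sum_{x\le\ell}(-1)^xa_x|\le a_\ell$. So if there are at most $N$ upward steps in all, then

$$|S_n|\le2a_\ell\Big(1+\sum_{x\le\ell}(c_x-1)\Big)\le2a_\ell(1+N-\ell)=2.$$

From any state, the probability of an upward step within the next $n$ steps is at most $N\epsilon$. Hence, for all large $n$,

$$\mathbf P(|S_n|>2)\le2(N\epsilon)^{N+1}. \tag{2}$$

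On the other hand, with probability tending to $(1-e^{-\epsilon})\epsilon^{N-1}\ge\epsilon^N/2$, the chain starts at $0$, first leaves it before time $n-N$, and climbs directly to $N$. At the times $k$ when it reaches $N-1$ and $N$, we have $|T_k|\le1$ and $|h(X_k)|/2>\log N-1$. One of these two times is even. So, for all large $n$,

$$\mathbf P\Big(\max_{k\le n,\ k\text{ even}}|S_k|>\log N-2\Big)\ge\epsilon^N/3. \tag{3}$$

Suppose now that $\mathbf P(M_n>st)\le C_s\,\mathbf P(|S_n|>t)^\beta$ held for all reversible chains, for some fixed $s>0$. Take $t=2$ and $N=\lceil e^{2s+2}\rceil$, and let $\epsilon\to0$. Then (2) and (3) give

$$\beta\le\frac N{N+1}\le1-e^{-2s-3}.$$

Thus the exponent in (b) cannot approach $1$ faster than exponentially in $m$.

Next take $\epsilon=N^{-2N}$, and let $p$ be the right side of (2). As $N\to\infty$, we have $\log\log(1/p)\sim2\log N$, while the right side of (3), divided by $p$, tends to infinity. Thus the factor in (c) cannot be replaced by $o(\log\log(1/p))$. Both conclusions apply also to $W^*$, with $\alpha_i=\mathbf 1_{i\text{ even}}$. ■

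Unlike Theorem 2, Theorem 6 does not extend to all Banach spaces:

**Example 9.** Consider simple random walk on a finite $d$-regular graph with girth greater than $2n$. Let $(c_j)_{j\ge0}=(1,1,-1,-1,1,1,\ldots)$. For each non-backtracking path $\gamma=(v_0,\ldots,v_n)$, put $h_\gamma(v_j)=c_j$, and $h_\gamma=0$ off $\gamma$. Let $h=(h_\gamma)_\gamma$, with the supremum norm.

With probability at least $1-n/d$, the walk $(X_0,\ldots,X_n)$ does not backtrack. It then meets each $\gamma$ in a subpath, so $|S_n|\le2$. But with $\alpha_i=(c_{i-1}+c_i)/2$, the coordinate $\gamma=(X_0,\ldots,X_n)$ gives $W^*\ge n/2$. Since $|S_n|\le n$ always, letting $d\to\infty$ and then $n\to\infty$ contradicts both (b) and, for finite $r$, (a). ■

## 5 Some Open Problems

We have not been able to decide the following.

1. What are the best constants in Theorem 2?

2. Does Theorem 6 hold, with dimension-free constants, when $h$ takes values in a Hilbert space?

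3. Example 3 is a product of two reflections. Does Theorem 2 hold, with other constants, for a product of two Gibbs updates?

## 6 Proof of Theorem 2

Fix $n$ and $t$, and write $p=\mathbf P(|S_n|>t)$. Let $U_k=S_{k-1}+S_k$, so that $T_k=(U_k-U_0)/2$.

For $m\in\mathbf Z$, let $B_m=\{|S_{m+n}-S_m|>t\}$. Call the window $(m,m+n]$ *good* if, for every integer $k$ in it,

$$\mathbf P(B_m\mid X_{m+1},\ldots,X_k)<\tfrac12\qquad\text{and}\qquad\mathbf P(B_m\mid X_k,\ldots,X_{m+n})<\tfrac12.$$

By Doob's inequality, applied in each direction of time, a given window fails to be good with probability at most $4p$. Taking $k=m+n$ shows that a good window has $|S_{m+n}-S_m|\le t$.

We begin with a reflection property. Its proof uses the observation, basic also to [10], that two sets of probability greater than $1/2$ must meet.

**Lemma 10.** *Let $a<k\le a+n$ and $b=2k-1-a$. Almost surely, if $(a,a+n]$ and $(b-n,b]$ are both good, then $|S_a+S_b-U_k|\le2t$.*

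**Proof.** Put $i=k-a=b-k+1$, and let $\mu_x$ be the law of $S_{n-i}$ under $\mathbf P_x$.

The first $i$ terms of the first window sum to $S_k-S_a$. Given $X_{a+1},\ldots,X_k$, the sum of its remaining terms has law $\mu_{X_k}$. So $\mu_{X_k}$ gives mass greater than $1/2$ to the closed ball of radius $t$ about $S_a-S_k$.

The last $i$ terms of the second window sum to $S_b-S_{k-1}$. By reversibility, given $X_k,\ldots,X_b$, the sum of its remaining terms also has law $\mu_{X_k}$. So the same measure gives mass greater than $1/2$ to the closed ball of radius $t$ about $S_{k-1}-S_b$. The two balls meet, and the result follows. ■

Call a residue $m\in\{0,\ldots,n-1\}$ good if $(m-n,m]$ and $(m,m+n]$ are both good, and bad otherwise. Each residue is bad with probability at most $8p$. Call an integer good if its residue modulo $n$ is good. Let $s$ be the $n$-periodic function on $\mathbf Z$ with $s(m)=S_m$ for $0\le m<n$.

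If $0\le k\le n$, and $a,b$ are good integers with $a+b\equiv2k-1\pmod n$, then

$$|s(a)+s(b)-U_k|\le4t. \tag{4}$$

Indeed, by periodicity we may assume that $k-n\le a<k$ and $b=2k-1-a$. Then $-n\le a<n$ and $0\le b<2n$, so both windows in Lemma 10 are good. Also $|S_a-s(a)|\le t$ and $|S_b-s(b)|\le t$, which gives (4).

**Lemma 11.** *If fewer than $n/4$ residues are bad, then $|U_k-U_l|\le16t$ for all $0\le k,l\le n$.*

**Proof.** Choose $k,l\in\{0,\ldots,n\}$ to maximise $|U_k-U_l|$, and call the maximum $D$. Put $d=2(l-k)$, and choose $l'\in\{0,\ldots,n\}$ with $l'\equiv2k-l\pmod n$.

We can find $a$ such that, with $b=2k-1-a$, all of $a$, $a+d$, $b$ and $b-d$ are good. This is because each of the four requirements excludes fewer than $n/4$ residues for $a$. By (4), each of the quantities

$$s(a)+s(b)-U_k,\qquad s(a+d)+s(b-d)-U_k,$$

$$s(a+d)+s(b)-U_l,\qquad s(a)+s(b-d)-U_{l'}$$

has norm at most $4t$. Subtracting the second pair from the first gives $|U_l+U_{l'}-2U_k|\le16t$. Hence

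$$2D=2|U_l-U_k|\le|U_l-U_{l'}|+16t\le D+16t.\qquad■$$

**Proof of Theorem 2.** By Markov's inequality, the hypothesis of Lemma 11 fails with probability at most $32p$. This proves (a).

For (b), we may assume that $k<n$. Outside an event of probability at most $48p$, the hypothesis of Lemma 11 holds and the residues $0$ and $k$ are good. Choose a good $b$, taking it to be odd if $n$ is even; this is possible since then $n/2$ residues are odd. By the parity assumption, there are $l,l'\in\{0,\ldots,n\}$ with $b\equiv2l-1$ and $b+k\equiv2l'-1\pmod n$. Two applications of (4) give

$$|S_k|=|s(k)-s(0)|\le|U_{l'}-U_l|+8t\le24t.\qquad■$$

## 7 Proof of Theorem 6

In this section $h$ is real-valued, and $n$ and the weights are fixed. We sort the states into bands, according to how unlikely they are to produce a large sum. On each band we obtain an operator norm bound, which is insensitive to the weights. The number of bands needed accounts for the iterated logarithm.

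Inside an expectation, we abbreviate $f(X_0)$ to $f$ and $f(X_1)$ to $f'$, and evaluate functions of two variables at $(X_0,X_1)$. The Dirichlet form is

$$\mathcal D(f)=\tfrac12\mathbf E[(f-f')^2]=\pi(f^2)-\mathbf E[ff'].$$

The first lemma is an exponential form of the forward–backward martingale argument (cf. [9], [11]). The factor $n\pi(\log\omega)$ in its conclusion is essential below.

**Lemma 12.** *Let $\eta$ be a bounded symmetric function on $\mathcal X^2$, let $q\ge2$, and let $\omega:\mathcal X\to[1,e^{q/n}]$. Suppose that*

$$\mathbf E[e^{s\eta}ff']\le\pi(\omega f^2)\qquad\text{for all }|s|\le1\text{ and }0\le f\in L^2(\pi). \tag{5}$$

*Then, with $\eta_i=\eta(X_{i-1},X_i)$,*

$$\mathbf P\Big(\max_{k\le n}\Big|\sum_{i=1}^k\alpha_i\eta_i\Big|>74q\Big)\le48\,e^{-10q}\,n\pi(\log\omega).$$

**Proof.** Replace $\omega$ by $(1+\delta)\omega$, with $\delta>0$ small enough that the new $\omega$ is at most $e^{2q/n}$. We let $\delta\downarrow0$ at the end. For $|s|\le1$, the operator

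$$N_sf(x)=\omega(x)^{-1/2}\,\mathbf E_x\big[e^{s\eta}\,\omega(X_1)^{-1/2}f(X_1)\big]$$

is self-adjoint on $L^2(\pi)$ and preserves positivity. By (5), its norm is less than $1$. So $g_s=\sum_{k\ge0}N_s^k1$ lies in $L^2(\pi)$, with $g_s\ge1$ and $N_sg_s\le g_s$. Put

$$d_s(x,y)=s\eta(x,y)-\tfrac12\log\big(\omega(x)\omega(y)\big)+\log g_s(y)-\log g_s(x).$$

Then $d_s(X_0,X_1)$ is integrable, and $\mathbf E_xe^{d_s(x,X_1)}\le1$ for $\pi$-a.e. $x$. For $0\le k\le n$, define four processes

$$Y_k^\pm=\sum_{i=1}^kd_{\pm\alpha_i}(X_{i-1},X_i),\qquad\hat Y_k^\pm=\sum_{i=n-k+1}^nd_{\pm\alpha_i}(X_i,X_{i-1}).$$

If $Y$ is any one of them, then $e^Y$ is a supermartingale, and hence so is $Y$. For $\hat Y^\pm$ we use the filtration of the reversed chain. By the symmetry of $\eta$,

$$Y_k^\pm+\hat Y_n^\pm-\hat Y_{n-k}^\pm=\pm2\sum_{i=1}^k\alpha_i\eta_i-2L_k, \tag{6}$$

where $L_k=\frac12\sum_{i\le k}\log(\omega(X_{i-1})\omega(X_i))\in[0,2q]$.

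In particular, the four terminal values sum to $-4L_n$. Each has nonpositive mean, so each has mean at least $-\kappa$, where $\kappa=4n\pi(\log\omega)$. For any stopping time $\tau\le n$, it follows that

$$\mathbf E\big[e^{Y_\tau}-1-Y_\tau\big]\le-\mathbf EY_\tau\le-\mathbf EY_n\le\kappa.$$

The integrand on the left is nonnegative. Taking $\tau$ to be a first passage time, truncated at $n$, gives

$$\mathbf P\big(\max_kY_k>10q\big)\le2\kappa e^{-10q},\qquad\mathbf P\big(\min_kY_k<-48q\big)\le\kappa.$$

Applying the supermartingale property of $e^Y$ from the first passage below $-48q$, we also get

$$\mathbf P\big(\min_kY_k<-48q,\ Y_n\ge-38q\big)\le\kappa e^{-10q}.$$

If none of the four processes exceeds $10q$, then each terminal value is at least $-8q-30q=-38q$. So, outside an event of probability at most $12\kappa e^{-10q}$, all four processes stay in $[-48q,48q]$. Then (6) gives $|\sum_{i\le k}\alpha_i\eta_i|\le72q+2q$ for every $k$. ■

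For $t>0$, define

$$\tau_t=\inf\big\{k\ge1:\ |T_k-T_l|>t\text{ for some }\max(0,k-n)\le l<k\big\},$$

and let $\phi_t(x)=\mathbf E_x\exp(1-\tau_t/n)$, with $e^{-\infty}=0$.

**Lemma 13.** *We have $\mathbf P_x(\tau_t\le n)\le\phi_t(x)$, and $P\phi_t\le e^{1/n}\phi_t$, and*

$$\pi(\phi_t)\le K\,\mathbf P(|S_n|>t/24).$$

**Proof.** The first claim is immediate. The second holds because $\tau_t$ is at most $1$ plus the corresponding time for the shifted path.

For the third, suppose that $mn<\tau_t\le(m+1)n$. Then on one of the time intervals $[(m-1)n,mn]$ and $[mn,(m+1)n]$, the process $T$ moves more than $t/3$ from its value at the left endpoint. (Only the second interval is needed if $m=0$.) By stationarity and Theorem 2(a), this has probability at most $64\,\mathbf P(|S_n|>t/24)$. Multiply by $e^{1-m}$ and sum over $m\ge0$. ■

The next argument is of the type introduced by Khas'minskii [7].

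**Lemma 14.** *Let $q\ge2$ and $|\theta|\le q/(4t)$, and put $\bar\xi=\xi\mathbf 1_{|\xi|\le t}$. If $f\in L^2(\pi)$ vanishes outside $G=\{\phi_t\le e^{-q}\}$, then*

$$\mathbf E[e^{\theta\bar\xi}ff']\le e^{q/n}\pi(f^2).$$

**Proof.** Define the bounded self-adjoint operator

$$Rf(x)=\mathbf 1_G(x)\,\mathbf E_x\big[e^{\theta\bar\xi}\,\mathbf 1_G(X_1)f(X_1)\big].$$

Run the chain until time $\tau_t$, restart the definition of $\tau_t$ there, and repeat. Let $\nu$ be the number of restarts by time $n$.

Within each completed stretch, the steps before the last one are unaffected by the truncation, and their sum is at most $t$ in absolute value. The last truncated step is also at most $t$ in absolute value, as is the sum over the final incomplete stretch. Hence $|\sum_{i\le n}\bar\xi_i|\le(2\nu+1)t$. By the strong Markov property and Lemma 13,

$$\mathbf P_x(\nu\ge m,\ X_0,\ldots,X_n\in G)\le e^{-qm}.$$

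Therefore

$$R^n1\le\sum_{m\ge0}e^{q(2m+1)/4}e^{-qm}=\frac{e^{q/4}}{1-e^{-q/2}}\le e^q.$$

Since $R^n$ has a nonnegative symmetric kernel, Schur's test gives $\|R^n\|\le e^q$ on $L^2(\pi)$. By self-adjointness, $\|R\|=\|R^n\|^{1/n}\le e^{q/n}$. ■

We now construct the bands. Fix $q_0\ge2$, an integer $J\ge0$, and numbers $t_0\ge\cdots\ge t_J>0$. Put $q_j=2^jq_0$, and

$$u=e^{-q_J}+\sum_{j=0}^Je^{-q_j}\phi_{t_j},\qquad\rho=\pi(u),\qquad V=\log(1/u).$$

Then $Pu\le e^{1/n}u$ and $V\le q_J$. On the set $G_j=\{V\ge2q_j\}$ we have $\phi_{t_j}\le e^{-q_j}$.

Fix a Lipschitz function $c:\mathbf R\to[0,1]$ which vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbf Z}c(z-j)^2=1$ for all $z$. One arch of a cosine will do. Define

$$\chi_j=c\big(\log_2(V/(4q_j))\big),$$

with $\chi_j=0$ where $V\le0$. Then $\chi_j$ vanishes unless $2q_j<V<8q_j$, and $\sum_{j=0}^J\chi_j^2=1$ on $\{V\ge4q_0\}$. Finally, let

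$$\eta^{(j)}(x,y)=\xi(x,y)\,\mathbf 1_{|\xi(x,y)|\le t_j}\;\frac{\chi_j(x)^2+\chi_j(y)^2}2.$$

Partitions of this kind are borrowed from the IMS localisation formula [2]. To control the resulting error we use a Hardy inequality derived from an excessive function, as in [3].

**Lemma 15.** *For $0\le j\le J$,*

$$\mathbf P\Big(\max_{k\le n}\Big|\sum_{i=1}^k\alpha_i\eta^{(j)}_i\Big|>Kt_j\Big)\le48\,e^{-q_j}\rho.$$

**Proof.** Drop the index $j$ from $q_j,t_j,\chi_j$ and $\eta^{(j)}$. Put

$$v=u+e^{-8q},\qquad\psi=u/v,\qquad\beta=e^{q/n}-1,$$

and, for $0\le f\in L^2(\pi)$, put

$$Q(f)=\mathcal D(f)+\beta\,\pi(\psi f^2).$$

Note that $Pv/v\le1+\beta\psi$. Also $\psi\ge1/2$ on $\{V\le8q\}$, so $\chi^2\le2\psi$.

Write $\Delta=\log(v'/v)$ and $H=\cosh(\Delta/2)-1$. From $2ff'\le f^2e^{\Delta/2}+f'^2e^{-\Delta/2}$ and reversibility,

$$\mathbf E[\cosh(\Delta/2)ff']\le\mathbf E\big[f^2\,\tfrac12(1+e^\Delta)\big]\le\pi(f^2)+\beta\,\pi(\psi f^2).$$

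Subtracting $\mathbf E[ff']$ gives the Hardy inequality

$$\mathbf E[Hff']\le Q(f). \tag{7}$$

As a function of $V$, the cutoff $\chi$ has Lipschitz constant at most $K/q$. On its support, $|d\log v/dV|=\psi\ge1/2$. Hence $|\chi-\chi'|\le\min(1,K|\Delta|/q)$, and so

$$q(\chi-\chi')^2\le Kz,\qquad\text{where }z=\min(\Delta^2,|\Delta|).$$

We also have $e^{z/2}-1\le KH$, as is seen by considering $\Delta\to0$ and $|\Delta|\to\infty$. By convexity, it follows that for all $\epsilon>0$ below a universal constant,

$$(\chi-\chi')^2\le KH,\qquad e^{\epsilon q(\chi-\chi')^2}-1\le K\epsilon H. \tag{8}$$

Here and below, $K$ does not depend on $\epsilon$.

Since $|\chi f-\chi'f'|\le|f-f'|+\min(f,f')|\chi-\chi'|$, we get from (7) and (8) that

$$\mathcal D(\chi f)\le2\mathcal D(f)+\mathbf E[(\chi-\chi')^2ff']\le KQ(f).$$

Let $|s|\le1$ and $\theta=sq/(4t)$. Lemma 14, applied to $\chi f$, now gives

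$$\mathbf E\big[\chi\chi'(e^{\theta\bar\xi}-1)ff'\big]\le\beta\,\pi(\chi^2f^2)+\mathcal D(\chi f)\le KQ(f). \tag{9}$$

Next, $\eta=\bar\xi\big(\chi\chi'+\frac12(\chi-\chi')^2\big)$, so

$$\frac{s\epsilon q}t\,\eta\le4\epsilon\chi\chi'\theta\bar\xi+\tfrac12\epsilon q(\chi-\chi')^2.$$

We use $e^{a+b}\le(e^{2a}+e^{2b})/2$, together with the inequality $e^{\lambda w}-1\le\lambda(e^w-1)$ for $0\le\lambda\le1$ and $w\in\mathbf R$. If also $\epsilon\le1/8$, these and (8) give

$$e^{s\epsilon q\eta/t}-1\le4\epsilon\chi\chi'(e^{\theta\bar\xi}-1)+K\epsilon H.$$

Multiply by $ff'$ and take expectations. By (7) and (9), the right side becomes at most $K\epsilon Q(f)$. Fix a universal $\epsilon$ for which $K\epsilon\le1$. Then

$$\mathbf E[e^{s\epsilon q\eta/t}ff']\le\mathbf E[ff']+Q(f)=\pi\big((1+\beta\psi)f^2\big).$$

Thus $\epsilon q\eta/t$ satisfies (5), with $\omega=1+\beta\psi\in[1,e^{q/n}]$. Finally, $n\beta\le e^q$ and $\psi\le e^{8q}u$, so $n\pi(\log\omega)\le e^{9q}\rho$. The result follows from Lemma 12. ■

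**Proposition 16.** *For all $q_0\ge2$, $J\ge0$ and $t_0\ge\cdots\ge t_J>0$, with $q_j=2^jq_0$,*

$$\mathbf P\Big(W^*>K\sum_{j=0}^Jt_j\Big)\le Ke^{4q_0}\Big(e^{-q_J}+\sum_{j=0}^Je^{-q_j}\,\mathbf P(|S_n|>t_j/24)\Big).$$

**Proof.** By Lemma 13, it suffices to bound the left side by $Ke^{4q_0}\rho$. We discard the following events.

(i) $V(X_k)<4q_0$ for some $0\le k\le n$. Since $e^{-k/n}u(X_k)$ is a positive supermartingale, this has probability at most $e^{1+4q_0}\rho$.

(ii) $|\xi_i|>t_0$ for some $1\le i\le n$. This has probability at most $\pi(\phi_{t_0})\le e^{q_0}\rho$.

(iii) For some $j$, at least two indices $1\le i\le n$ have $|\xi_i|>t_j$ and $X_i\in G_j$. For a given $j$, the strong Markov property at the first such index bounds the probability by $\pi(\phi_{t_j})e^{-q_j}$. The sum over $j$ is at most $\rho$.

(iv) The same as (iii), with $X_{i-1}\in G_j$ in place of $X_i\in G_j$. By reversibility, this also has probability at most $\rho$.

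Outside these events, consider the remainder

$$\xi_i-\sum_{j=0}^J\eta_i^{(j)}=\xi_i\sum_{j:\ t_j<|\xi_i|}\frac{\chi_j(X_{i-1})^2+\chi_j(X_i)^2}2.$$

Suppose it is nonzero, and let $j$ be the least index with $t_j<|\xi_i|$. Then $j\ge1$, and the remainder is at most $t_{j-1}$ in absolute value. Moreover, some $\chi_l$ with $l\ge j$ is nonzero at $X_{i-1}$ or $X_i$, so one of these states lies in $G_l\subseteq G_j$. By (iii) and (iv), each $j$ arises in this way for at most two values of $i$.

The absolute values of the remainders therefore sum to at most $2\sum_jt_j$. Applying Lemma 15 for each $j$, and using $\sum_je^{-q_j}\le1$, completes the proof. ■

**Proof of Theorem 6.** For (a), let $1\le r<\infty$. Take $q_0=2r$ and $t_j=24\cdot2^{-j}t$ in Proposition 16, and let $J\to\infty$. This gives

$$\mathbf P(W^*>Kt)\le Ke^{8r}\sum_{j\ge0}e^{-2^{j+1}r}\,\mathbf P(|S_n|>2^{-j}t).$$

Integrating against $rt^{r-1}\,dt$, we obtain

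$$\mathbf E\big[(W^*/K)^r\big]\le Ke^{8r}\,\mathbf E|S_n|^r\sum_{j\ge0}\big(2^je^{-2^{j+1}}\big)^r.$$

The last sum is less than $1$. Taking $r$-th roots proves (a) for finite $r$, and the case $r=\infty$ follows by letting $r\to\infty$.

For (b), let $p\in(0,1]$ satisfy $p\ge\mathbf P(|S_n|>t)$. Take $J=m+2$, all $t_j=24t$, and

$$q_0=\max\big(2,\ 2^{-m-2}\log(1/p)\big).$$

Then $e^{-q_J}\le p$ and $e^{4q_0}\le e^8p^{-2^{-m}}$. So Proposition 16 gives $\mathbf P(W^*>Kmt)\le Kp^{1-2^{-m}}$. Now take the infimum over such $p$.

Part (c) follows from (b) with $m=\lceil\log_2\log(1/p)\rceil$, since then $p^{-2^{-m}}\le e$. ■
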